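\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Te}{\hat{\mathsf{T}}}
\newcommand{\We}{\hat{W}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Error Bounds without Covering Numbers for Fitted Value Iteration\\
on the Probabilistic Reach-Avoid Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
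This article concerns the maximal probability that a controlled Markov process on a
continuous state space reaches a target before leaving a safe set. Haesaert, Babuska and
Abate approximated this quantity by Fitted Value Iteration and bounded the error a priori.
We give a short, elementary proof of their theorem. The regression loss is written as a
signed average of threshold tests at a random level. The pseudo-dimension of the function
class counts the outcomes of these tests directly, so the proof needs no covering numbers,
no packing theorem and no capacity estimate for the loss class. The same accuracy and
confidence are obtained with a quarter of the base points. The sample-based bound of the
same authors follows in a few more lines.
\end{abstract}

\noindent\textbf{Keywords:} reach-avoid problem, fitted value iteration,
pseudo-dimension, probabilistic error bounds.

\section{Introduction}

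Three subjects meet in the problem treated here. Formal Verification supplies the
specification, which is to reach a target within a given time while remaining safe.
Control Theory supplies the dynamic programming recursion for its maximal probability.
Statistical Learning supplies a way to run the recursion on an uncountable state space,
namely regression on random samples.

The recursion goes back to \citet{APLS08} and \citet{SL10}. Schemes that partition the
state space have deterministic error bounds \citep{AKLP10,SA13}, at a cost that grows
quickly with the dimension. \citet{HBA14}, cited below as HBA, use instead the Fitted Value
Iteration (FVI) algorithm analysed by \citet{MS08}. Their main result is a global error
bound (Theorem~10 of HBA and the explicit a-priori form that follows it), in which the
function class enters only through its approximation error and its pseudo-dimension.

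The substantial part of that result is a uniform comparison of empirical and expected
regression losses. Following \citet{MS08}, HBA reduce it to covering numbers by the
inequality of \citet{Pol84}. They bound these numbers by the packing theorem of
\citet{Hau95}, which needs an argument of its own even in its shorter proofs \citep{KZ20}.
They must then transfer the pseudo-dimension from the function class to the class of
losses, and the identity used for this step is not valid (Remark~\ref{rem:loss}).

This article replaces the three steps with one computation. The loss $|w-g|^p$ of a
function $w$ against a target $g$ is, up to an additive constant, a signed average over
levels $s$ of the tests $\ind\{w\ge g+s\}$. These are exactly the tests that define the
pseudo-dimension. A single use of Jensen's inequality fixes both the level and a second
sample, and what remains is a finite sum. The error analysis quotes only Hoeffding's
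inequality and standard facts of integration. The counting lemma it needs is proved in
full.

The tools are classical, and the contribution is the route through them. Symmetrization
and counting come from \citet{VC71}, \citet{Sau72} and \citet{She72}. Reduction to level
sets is due to Vapnik \citep[Chapter~5]{Vap98}; see also \citet{CGM19} and
\citet[Fact~3.7]{LMV26}. The closest argument we know is that of \citet{Por26}, who
combines level sets with symmetrization by Jensen's inequality. These works slice the
functions whose means are estimated, which here would be the losses. We slice the residual
$w-g$ instead and move the loss into a signed weight, as in the proof of the inequality of
\citet{Kok42}. The remaining steps are compact forms of arguments of \citet{Mun07},
\citet{MS08} and HBA. All proofs are collected in the Appendix.

\section{The Reach-Avoid Problem over General Markov Processes}

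\begin{definition}[Controlled Markov process]
The model consists of a Borel state space $\X\subset\mathbb{R}^n$, a finite action set
$\A$, and Borel transition densities $t(y\mid x,a)$. A Markov policy selects the action
measurably from the current time and state.
\end{definition}

Fix Borel sets $A$ (safe) and $K$ (target), an initial state $x_0$ and a horizon
$N_t\ge1$, and put $S=A\setminus K$. Let $r^*$ be the supremum, over Markov policies, of
the probability that for some $j\le N_t$ the state at time $j$ lies in $K$ and all earlier
states lie in $S$. Let $\Bc$ be the set of Borel functions $\X\to[0,1]$. For $W\in\Bc$
define
\[
\T^aW(x)=\int_\X\big(\ind_K(y)+\ind_S(y)W(y)\big)\,t(y\mid x,a)\,dy,
\qquad \T W=\max_{a\in\A}\T^aW\in\Bc .
\]

\begin{proposition}[{\citealp[Theorem~6]{SL10}}]\label{prop:dp}
$r^*=\ind_K(x_0)+\ind_S(x_0)\,(\T^{N_t}0)(x_0)$.
\end{proposition}

We say that a random estimate $\hat r$ has accuracy $\Delta$ with confidence
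$1-\delta_\Delta$ if
\begin{equation}\label{eq:acc}
\Pb\{|\hat r-r^*|>\Delta\}\le\delta_\Delta .
\end{equation}

\section{Fitted Value Iteration}

The algorithm uses an exponent $p\ge1$, a probability density $\eta$ on $S$, and a class
$\Wc\subset\Bc$. Given $M$ independent successors $y^{a,j}\sim t(\cdot\mid x,a)$ of a
state $x$ for each action $a$, set
\begin{equation}\label{eq:That}
\Te^aW(x)=\frac1M\sum_{j=1}^M\big(\ind_K(y^{a,j})+\ind_S(y^{a,j})W(y^{a,j})\big),
\qquad \Te W(x)=\max_{a\in\A}\Te^aW(x).
\end{equation}
For base points $x^1,\dots,x^N$ write
\[
\|f\|_{p,\eta}^p=\int_S|f(x)|^p\eta(x)\,dx,\qquad
\|f\|_{p,\hat\eta}^p=\frac1N\sum_{i=1}^N|f(x^i)|^p .
\]

\medskip\noindent\textbf{Algorithm 1} (FVI, as in HBA). Every step uses fresh, independent
samples.
\begin{enumerate}
\item Set $\We_{N_t}=0$.
\item For $k=N_t-1,\dots,1$, draw $N$ base points from $\eta$ and $M$ successors for each
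base point and action. Let $\We_k$ minimize $\|w-\Te\We_{k+1}\|_{p,\hat\eta}$ over
$w\in\Wc$.
\item Set $\We_0(x_0)=\Te\We_1(x_0)$, using $M_0$ successors for each action.
\item Return $\hat r=\ind_K(x_0)+\ind_S(x_0)\We_0(x_0)$.
\end{enumerate}

As in HBA, the minima are assumed to be attained and $\Wc$ is finitely parameterized. We
take the parameterization to be jointly Borel in parameter and state, and the minimizers
to be chosen measurably. The suprema below are then universally measurable. Minimizers
need not be unique.

\section{A-Priori Error Bounds}

We first bound the error of one iteration (Section~\ref{sec:single}) and then follow it
to the initial state (Section~\ref{sec:global}).

\subsection{Error of a Single Iteration}\label{sec:single}

Fix $W\in\Bc$ and let $g=\T W$. One iteration has two sources of random error: $g$ is
estimated at the base points, and the fit uses the empirical norm.

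\subsubsection{Estimation at the Base Points}

\begin{lemma}\label{lem:mc}
Let $\epsilon_1>0$ satisfy $2e^{-2M\epsilon_1^2}\le1$. For any fixed points
$x^1,\dots,x^N$,
\[
\Pb\Big\{\max_i|\Te W(x^i)-g(x^i)|>\epsilon_1\Big\}\le
\delta_1:=1-\big(1-2e^{-2M\epsilon_1^2}\big)^{|\A|N}.
\]
\end{lemma}

\subsubsection{The Empirical Norm}

A set $F\subset\{0,1\}^m$ \emph{shatters} a set of coordinates if its restrictions to
them include all binary words. The \emph{pseudo-dimension} $d$ of $\Wc$ is the largest $m$
for which some points $z_j\in\X$ and real thresholds $r_j$ make
\begin{equation}\label{eq:patterns}
\big\{\big(\ind\{w(z_j)\ge r_j\}\big)_{j\le m}:w\in\Wc\big\}
\end{equation}
equal to $\{0,1\}^m$. Thus no set of the form \eqref{eq:patterns} shatters $d+1$
coordinates. Put
\[
D=\sup_{w\in\Wc}\Big|\,\|w-g\|_{p,\hat\eta}^p-\|w-g\|_{p,\eta}^p\Big| .
\]

\begin{lemma}\label{lem:norm}
Let $d<\infty$ and let the base points be drawn independently from $\eta$. For every
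$g\in\Bc$ and $\epsilon_2>0$,
\begin{equation}\label{eq:delta2}
\Pb\{D\ge\epsilon_2^p\}\le\delta_2:=
\min\Big\{1,\;2\Big(\frac{32}{\epsilon_2^{2p}}\Big)^{d}e^{-N\epsilon_2^{2p}/16}\Big\}.
\end{equation}
\end{lemma}

Since $\delta_2\le1$, we have
\begin{equation}\label{eq:compare}
\delta_2\le\sqrt{\delta_2}
\le\sqrt2\Big(\frac{\sqrt{32}}{\epsilon_2^{p}}\Big)^{d}e^{-N\epsilon_2^{2p}/32}
\le4e(d+1)\Big(\frac{32e}{\epsilon_2^{p}}\Big)^{d}e^{-N\epsilon_2^{2p}/128}.
\end{equation}
The last expression is the bound in Lemma~7 of HBA, which therefore follows for all
values of the parameters.

\subsubsection{Combined Error}

\begin{theorem}\label{thm:single}
If $\We$ minimizes $\|w-\Te W\|_{p,\hat\eta}$ over $w\in\Wc$, then for every sample
\[
\|\We-g\|_{p,\eta}\le\inf_{w\in\Wc}\|w-g\|_{p,\eta}
+2\|\Te W-g\|_{p,\hat\eta}+2D^{1/p}.
\]
Hence the left side exceeds the infimum by more than $2\epsilon_1+2\epsilon_2$ with
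probability at most $\Pb\{\|\Te W-g\|_{p,\hat\eta}>\epsilon_1\}+\Pb\{D>\epsilon_2^p\}$.
\end{theorem}

This contains Theorem~8 of HBA. In Algorithm~1 the infimum is at most the inherent Bellman
error
\[
\beta=\sup_{W\in\Wc\cup\{0\}}\ \inf_{w\in\Wc}\|w-\T W\|_{p,\eta}.
\]

\subsection{Propagation and the Global Bound}\label{sec:global}

Write $\bar t(y\mid x)=\max_at(y\mid x,a)$. Let $B$ and $B_0$ be finite constants such
that, for all $y\in S$,
\begin{equation}\label{eq:B}
\int_S\bar t(y\mid x)\,\eta(x)\,dx\le B\,\eta(y),\qquad
\bar t(y\mid x_0)\le B_0\,\eta(y).
\end{equation}
The least such constants are the scaling factors of HBA.

\begin{lemma}\label{lem:lip}
For all $U,V\in\Bc$,
\[
\|\T U-\T V\|_{p,\eta}\le B^{1/p}\|U-V\|_{p,\eta},\qquad
|\T U(x_0)-\T V(x_0)|\le B_0\|U-V\|_{p,\eta}.
\]
\end{lemma}

We can now state the main theorem. Part~(a) contains Theorem~10 of HBA. By
\eqref{eq:compare}, part~(b) contains their explicit a-priori bound; see
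Remark~\ref{rem:zero} for the definition of $\beta$.

\begin{theorem}\label{thm:main}
Let $\hat r$ be the output of Algorithm~1.
\begin{enumerate}
\item[(a)] For every sample,
\begin{equation}\label{eq:path}
|\hat r-r^*|\le|\We_0(x_0)-\T\We_1(x_0)|
+B_0\sum_{k=1}^{N_t-1}B^{\frac{k-1}{p}}\,\|\We_k-\T\We_{k+1}\|_{p,\eta}.
\end{equation}
In particular, \eqref{eq:acc} holds whenever the right side exceeds $\Delta$ with
probability at most $\delta_\Delta$.
\item[(b)] Let $d<\infty$, let $\epsilon_1,\delta_1,\epsilon_2,\delta_2$ be as in
Lemmas~\ref{lem:mc} and~\ref{lem:norm}, and let $\epsilon_0,\delta_0$ be as in
Lemma~\ref{lem:mc} with $(N,M)$ replaced by $(1,M_0)$. Then \eqref{eq:acc} holds with
\[
\Delta=\epsilon_0+B_0\,(\beta+2\epsilon_1+2\epsilon_2)\sum_{k=1}^{N_t-1}B^{\frac{k-1}{p}},
\qquad
\delta_\Delta=\delta_0+(N_t-1)(\delta_1+\delta_2).
\]
\end{enumerate}
\end{theorem}

\subsubsection{Discussion of the Global Bound}

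To make $\delta_j\le\gamma_j$ for prescribed $\gamma_0,\gamma_1,\gamma_2\in(0,1)$ and
$\epsilon_2\le1$, it suffices that
\[
N\ge\frac{16}{\epsilon_2^{2p}}\Big(d\ln\frac{32}{\epsilon_2^{2p}}+\ln\frac2{\gamma_2}\Big),
\qquad
M\ge\frac1{2\epsilon_1^2}\ln\frac{2|\A|N}{\gamma_1},
\qquad
M_0\ge\frac1{2\epsilon_0^2}\ln\frac{2|\A|}{\gamma_0}.
\]
The last two conditions use $1-(1-q)^m\le mq$ and agree with those of HBA. The threshold
for $N$ is at most a quarter of theirs, which is
$128\,\epsilon_2^{-2p}\big(d\ln(32e/\epsilon_2^p)+\ln(4e(d+1)/\gamma_2)\big)$.

\begin{remark}[The loss class]\label{rem:loss}
Appendix~B of HBA asserts that $\{|w-g|^p:w\in\Wc\}$ has the same pseudo-dimension as
$\Wc$. This can fail. The constants in $[0,1]$ have pseudo-dimension one. If $g$ takes the
values $1/3$ and $2/3$ at two points, the losses of the constants $0,1/3,1/2,2/3$ produce
all four patterns there at the threshold $4^{-p}$. Inequality \eqref{eq:compare} shows
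that the bound stated by HBA is correct nonetheless.
\end{remark}

\begin{remark}[The initial function]\label{rem:zero}
HBA define $\beta$ by a supremum over $\Wc$ alone, which is the same when $0\in\Wc$.
Otherwise the initial function $0$ has to be included. For example, take
$\X=A=[0,1]$, $K=\emptyset$, $\Wc=\{1\}$, uniform $t$ and $\eta$, and $N_t=2$. The
supremum over $\Wc$ vanishes, yet $\hat r=1$ and $r^*=0$ for all sample sizes.
\end{remark}

\section{Sample-Based Error Bounds}

Inequality \eqref{eq:path} also yields the a-posteriori bound of HBA. Let $N_t\ge2$. After
running Algorithm~1, draw $\tilde N$ new points $x^i$ independently from $\eta$. For each
point and action draw two independent batches of $\tilde M$ successors, and form the
estimates $\Te_1$ and $\Te_2$ as in \eqref{eq:That}. Define
\[
R_i=\sum_{k=1}^{N_t-1}B^{k-1}\Big(\big|\We_k(x^i)-\Te_1\We_{k+1}(x^i)\big|
+\max_{a\in\A}\big|\Te_1^a\We_{k+1}(x^i)-\Te_2^a\We_{k+1}(x^i)\big|\Big).
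\]

\begin{theorem}\label{thm:post}
Let $L=2\sum_{k=1}^{N_t-1}B^{k-1}$, let $\epsilon>0$, and take $\epsilon_0,\delta_0$ as in
Theorem~\ref{thm:main}. Then \eqref{eq:acc} holds with
\[
\Delta=\frac{B_0}{\tilde N}\sum_{i=1}^{\tilde N}R_i+B_0\epsilon+\epsilon_0,
\qquad
\delta_\Delta=e^{-2\tilde N\epsilon^2/L^2}+\delta_0 .
\]
\end{theorem}

The statement in Section~5 of HBA prints $-\delta_0$. This is a misprint, since it would
make $\delta_\Delta$ negative for large $\tilde N$, and their union bound gives
$+\delta_0$.

\section{Conclusions}

The error bounds for FVI on the reach-avoid problem follow from convexity, Hoeffding's
inequality and a count of threshold patterns. Symmetrization and counting are already
used inside the theorems of Pollard and Haussler, and the rest of those proofs can be
dispensed with here. The algorithm is unchanged, and so is the exponential dependence of
the bounds on the horizon when $B>1$.

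\appendix

\section{Proof of Lemma~\ref{lem:mc}}

\begin{proposition}[\citealp{Hoe63}]\label{prop:hoeff}
Let $\bar Y$ be the average of $m$ independent random variables with values in $[0,L]$,
and let $\epsilon>0$. Each of the events $\bar Y-\E\bar Y\ge\epsilon$ and
$\E\bar Y-\bar Y\ge\epsilon$ has probability at most $e^{-2m\epsilon^2/L^2}$.
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:mc}]
The $|\A|N$ averages $\Te^aW(x^i)$ are independent. Each lies within $\epsilon_1$ of its
mean $\T^aW(x^i)$ with probability at least $1-2e^{-2M\epsilon_1^2}$. When all of them do,
so do the maxima over $a$, because
\begin{equation}\label{eq:max}
|\max_au_a-\max_av_a|\le\max_a|u_a-v_a|. \qedhere
\end{equation}
\end{proof}

\section{Proof of Lemma~\ref{lem:norm}}

We use the Sauer--Shelah lemma in the following form.

\begin{proposition}\label{prop:count}
If $F\subset\{0,1\}^m$ shatters no $d+1$ coordinates and $0<\theta\le1$, then
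$|F|\le\theta^{-d}(1+\theta)^m$.
\end{proposition}

\begin{proof}
Induct on $m$, for all $d\ge0$ at once. The case $m=0$ is clear. Let $F_1$ and $F_2$
consist of the words of length $m-1$ that have at least one and exactly two extensions in
$F$, respectively. Then $F_1$ shatters no $d+1$ coordinates. The set $F_2$ is empty if
$d=0$, and otherwise shatters no $d$ coordinates, since $F$ would shatter these together
with the last one. Hence
$|F|=|F_1|+|F_2|\le(\theta^{-d}+\theta^{1-d})(1+\theta)^{m-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Put $\tau=\epsilon_2^p$. Since $D\le1$, we may assume $\tau\le1$. Let
$\mathbf{x}=(x^1,\dots,x^N)$, let $(\bar x^1,\dots,\bar x^N)$ be an independent copy of
$\mathbf{x}$, and let $s$ be an independent level with density $\frac p2|s|^{p-1}$ on
$[-1,1]$. Integrating the derivative of $|z|^p$ from $-1$ gives
\begin{equation}\label{eq:level}
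|z|^p=1+2\,\E\big[\sgn(s)\,\ind\{z\ge s\}\big],\qquad z\in[-1,1].
\end{equation}
Define
\[
c_i(w)=\ind\{w(x^i)\ge g(x^i)+s\}-\ind\{w(\bar x^i)\ge g(\bar x^i)+s\},
\qquad Z=\max_{w\in\Wc}\Big|\sum_{i=1}^Nc_i(w)\Big|.
\]
Apply \eqref{eq:level} to the values of $w-g$ at $x^i$ and at $\bar x^i$ and subtract:
\[
N\big(\|w-g\|_{p,\hat\eta}^p-\|w-g\|_{p,\eta}^p\big)
=2\,\E\Big[\sgn(s)\sum_{i=1}^Nc_i(w)\,\Big|\,\mathbf{x}\Big].
\]
Thus $ND\le2\,\E[Z\mid\mathbf{x}]$, and the inequalities of Markov and Jensen give
\begin{equation}\label{eq:markov}
\Pb\{D\ge\tau\}\le e^{-N\tau^2/4}\,\E\,e^{\tau Z/2}.
\end{equation}

Exchanging $x^i$ with $\bar x^i$ preserves the joint law and reverses the sign of $c_i(w)$
for every $w$. So $Z$ has the law of $\max_w|\sum_i\sigma_ic_i(w)|$, where the $\sigma_i$
are independent uniform signs. Condition on $s$ and on both samples. The $2N$ indicators
that determine $(c_i(w))_{i\le N}$ then range over a set of the form \eqref{eq:patterns}.
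By Proposition~\ref{prop:count} there are at most $\theta^{-d}e^{2N\theta}$ such vectors
$c$. Each lies in $\{-1,0,1\}^N$ and so satisfies
\[
\E_\sigma\exp\Big(\frac\tau2\Big|\sum_i\sigma_ic_i\Big|\Big)
\le2\cosh(\tau/2)^N\le2e^{N\tau^2/8}.
\]
Bounding the maximum of the exponentials by their sum, we obtain from \eqref{eq:markov}
\[
\Pb\{D\ge\tau\}\le2\,\theta^{-d}e^{2N\theta-N\tau^2/8}.
\]
The choice $\theta=\tau^2/32$ gives \eqref{eq:delta2}.
\end{proof}

\section{Proof of Theorem~\ref{thm:single}}

\begin{proof}
Let $\rho=\|\Te W-g\|_{p,\hat\eta}$. For any $w\in\Wc$, the triangle inequality and the
minimality of $\We$ give
\[
\|\We-g\|_{p,\hat\eta}\le\|\We-\Te W\|_{p,\hat\eta}+\rho
\le\|w-\Te W\|_{p,\hat\eta}+\rho\le\|w-g\|_{p,\hat\eta}+2\rho .
\]
Since $|u^{1/p}-v^{1/p}|\le|u-v|^{1/p}$ for $u,v\ge0$, replacing $\hat\eta$ by $\eta$ at
either end costs at most $D^{1/p}$. Now take the infimum over $w$. The second claim is a
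union bound.
\end{proof}

\section{Proofs of Lemma~\ref{lem:lip} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
For $q\ge1$ and $x\in\X$, inequality \eqref{eq:max} and Jensen's inequality for the
probability density $t(\cdot\mid x,a)$ give
\[
|\T U(x)-\T V(x)|^q\le\max_a\Big(\int_S|U-V|(y)\,t(y\mid x,a)\,dy\Big)^q
\le\int_S|U-V|^q(y)\,\bar t(y\mid x)\,dy .
\]
For the first claim take $q=p$, integrate against $\eta(x)$ and use \eqref{eq:B}. For the
second take $q=1$ and $x=x_0$, and use \eqref{eq:B} with
$\|\cdot\|_{1,\eta}\le\|\cdot\|_{p,\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) If $x_0\notin S$, then $\hat r=r^*$. Otherwise Proposition~\ref{prop:dp} and
$\We_{N_t}=0$ give the telescoping identity
\[
\hat r-r^*=\big(\We_0-\T\We_1\big)(x_0)
+\sum_{k=1}^{N_t-1}\big(\T^k\We_k-\T^k(\T\We_{k+1})\big)(x_0).
\]
In the $k$th term, Lemma~\ref{lem:lip} charges $B_0$ for the outermost $\T$ and $B^{1/p}$
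for each of the other $k-1$. This proves \eqref{eq:path}.

(b) Condition on the samples drawn before iteration $k$, so that
$\We_{k+1}\in\Wc\cup\{0\}$ is fixed. By Theorem~\ref{thm:single} and Lemmas~\ref{lem:mc}
and~\ref{lem:norm}, the $k$th norm in \eqref{eq:path} exceeds
$\beta+2\epsilon_1+2\epsilon_2$ with probability at most $\delta_1+\delta_2$. Likewise, by
Lemma~\ref{lem:mc}, the first term of \eqref{eq:path} exceeds $\epsilon_0$ with
probability at most $\delta_0$. Add these $N_t$ probabilities.
\end{proof}

\section{Proof of Theorem~\ref{thm:post}}

\begin{proof}
Condition on the run of Algorithm~1. At the point $x^1$, for $W=\We_{k+1}$, inequality
\eqref{eq:max} gives
\[
|\We_k-\T W|\le|\We_k-\Te_1W|+\max_a|\Te_1^aW-\T^aW| .
\]
Given $x^1$ and the first batch, $\T^aW$ is the mean of $\Te_2^aW$. By Jensen's
inequality, the last maximum is at most the conditional mean of
$\max_a|\Te_1^aW-\Te_2^aW|$. Taking expectations and summing over $k$,
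\[
\sum_{k=1}^{N_t-1}B^{k-1}\|\We_k-\T\We_{k+1}\|_{1,\eta}\le\E R_1 .
\]
The $R_i$ are independent, identically distributed and $[0,L]$-valued. By
Proposition~\ref{prop:hoeff}, $\E R_1\le\tilde N^{-1}\sum_iR_i+\epsilon$ except with
probability at most $e^{-2\tilde N\epsilon^2/L^2}$. The proof of \eqref{eq:path} did not
use how the $\We_k$ were fitted, so \eqref{eq:path} holds with $p=1$. Its first term
exceeds $\epsilon_0$ with unconditional probability at most $\delta_0$, and a union bound
completes the proof.
\end{proof}

\end{document}
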